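# The Black-Box Cost of Fair Abstention from Reliable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multigroup selective classifier rarely errs, and within each group it abstains almost as little as the best benchmark that is error-free on that group. Casacuberta and Kanade build one by calling a reliable learner once for each group in a collection $\mathcal G$. They ask whether a primitive this weak can also serve large collections. We answer the question for black-box reductions that must work with every reliable learner obeying a fixed polynomial sample bound of sufficiently large degree.

For majority groups on $d$ uniformly distributed attributes, every such reduction needs $2^{\Omega(d)}=|\mathcal G|^{\Omega(1)}$ examples or calls at accuracy $\epsilon=1/40$, whereas an agnostic learner solves the same task in polynomial time. For conjunctions of a fixed width $k\ge2$, a reduction with polynomially many examples needs $|\mathcal G|/\mathrm{polylog}(d)$ calls. On the positive side, if $\mathcal G$ is closed under intersection, then the dependence on $|\mathcal G|$ drops to $\exp(O(\sqrt{\log|\mathcal G|\log(1/\epsilon)}))$. For the class of all conjunctions, this exponent is optimal up to a constant factor. These results follow from a description of the cost of any collection in terms of combinatorial rectangles, together with a new lower-tail inequality for inner products on large subsets of the cube.

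## 1 Introduction

A classifier that may abstain can make very few mistakes even on noisy data. Reliable agnostic learning [13] formalizes this goal: the learner must have almost no error, and must abstain about as little as the best error-free benchmark. This task can be much easier than agnostic learning. Parities are reliably learnable in polynomial time [12], and majorities in subexponential time [15].

Casacuberta and Kanade [3] strengthen the requirement so that abstention is near-optimal within every group of a collection $\mathcal G$. They give two constructions for a concept class $\mathcal C$. The first (their Theorem 4.1) rests on weak agnostic learning of the product class $\mathcal C\cdot\mathcal G$. The second (their Lemma 4.2) needs only a reliable learner for $\mathcal C$, but runs it on each group. They leave open whether a weaker primitive than agnostic learning suffices when $\mathcal G$ is large.

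In this work, we determine how far the second construction can be improved by a black-box reduction. The *cost* of a reduction is the larger of its number of examples and its number of calls to the learner. Our lower bounds are unconditional and allow unlimited computation. They concern reductions that work for all learners with sample complexity $(n/\eta)^a$ at accuracy $\eta$, where $n$ is a size parameter and $a$ is a sufficiently large constant.

First, we show that the cost is governed by how hard it is to guess a subpopulation lying almost entirely inside an unknown group (Theorem 3.1). This characterizes the collections and marginals that admit reductions of polynomial cost.

Second, we evaluate the cost for three standard collections on $d$ Boolean attributes. In the table, $d\le n\le\mathrm{poly}(d)$ and $2^{-d}\le\epsilon\le1/40$. The last two rows refer to the worst marginal.

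| Groups | Calls in [3] | This work |
|---|---|---|
| Majorities, uniform marginal | $2^d$ | cost $2^{\Omega(d)}$ |
| Conjunctions of fixed width $k\ge2$ | $\Theta(d^k)$ | $d^k/\mathrm{polylog}(d)$ calls needed, given $\mathrm{poly}(d)$ examples |
| All conjunctions | $\Theta(3^d)$ | cost $\exp(\Theta(\sqrt{d\log(1/\epsilon)}))$ |

For constant $\epsilon$, the cost in the first row becomes polynomial if the learner for $\mathcal C$ is agnostic (Proposition 4.3). The obstacle therefore comes from using a reliable learner. The last row gives a positive answer to the question of [3] with cost $|\mathcal G|^{o(1)}$ at constant $\epsilon$. Full proofs appear in the appendices.

### 1.1 Related work

**Multigroup learning with oracles.** Known algorithms typically train one hypothesis per group [1, 3, 22] or optimize jointly over groups and hypotheses [5, 22]. Okoroafor [18] avoids both when each point lies in few groups and these can be listed. In each row of our table, however, a point lies in $|\mathcal G|^{\Omega(1)}$ groups. The NP-hardness results of [1, 18] concern particular optimization problems, whereas our bounds allow any output hypothesis.

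**Communication complexity.** Our parameter is a relative of the smooth rectangle bound [11], restricted to product distributions. The square root for conjunctions parallels the complexity of disjointness under product distributions [2]. The idea of guessing a few points inside a conjunction appears there and in the agnostic learner of [6]. We combine it with the closure algorithm [10].

**Inner products on large sets.** Lower bounds for Gap-Hamming show that inner products over a large rectangle cannot concentrate in a short interval [4, 20], and [19] bounds their point probabilities. We need instead to compare two tail probabilities that may both be exponentially small. Our proof splits a dense set into exponential tilts, in the spirit of Eldan's decompositions [7].

## 2 Notation & Preliminaries

The domain is $\mathcal X=Z\times U$, with $Z$ and $U$ finite. Groups are subsets of $Z$, while concepts may use all of $x=(z,u)$. We identify a subset of $Z$ with the corresponding subset of $\mathcal X$. We let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$ and $\mu$ the marginal of $z$. Subscripts denote conditioning, as in $\mu_R$ and $\mathcal D_g$. Concept classes are Boolean, contain the constants, and are closed under complement. Logarithms are natural, and $0<\epsilon<1/2$.

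### 2.1 Reliable learning and fair abstention

For $h:\mathcal X\to\{0,1,?\}$, let $\mathrm{err}_{\mathcal D}(h)=\Pr[h(x)=1-y]$ and $\mathrm{cov}(h)=\{x:h(x)\ne\,?\}$. A *benchmark* for $\mathcal D$ is a pair $c_?=(c_+,c_-)$ of concepts such that $c_+$ has no false positives and $c_-$ has no false negatives under $\mathcal D$. It predicts their common value and abstains where they differ. Let $\mathrm{opt}(\mathcal D)$ be the largest value of $\mathcal D(\mathrm{cov}(c_?))$ over benchmarks.

**Definition 2.1** (Fully reliable learner [13]). Let $n\ge2$ and $a\ge1$ be integers. An *$(n,a)$-learner* for $\mathcal C$ receives $\eta\in(0,1)$ and $\lceil(n/\eta)^a\rceil$ examples from an arbitrary distribution $\mathcal D'$. With probability at least $2/3$, it returns $h$ with $\mathrm{err}_{\mathcal D'}(h)\le\eta$ and $\mathcal D'(\mathrm{cov}(h))\ge\mathrm{opt}(\mathcal D')-\eta$.

**Definition 2.2** (Multigroup selective classifier [3]). We call $h$ a *$(\mathcal C,\mathcal G,\epsilon)$-multigroup selective classifier* if $\mathrm{err}_{\mathcal D}(h)\le\epsilon$ and, for every $g\in\mathcal G$ of positive mass,
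$$\mathcal D(g\cap\mathrm{cov}(h))\ \ge\ \mathcal D(g)\,\mathrm{opt}(\mathcal D_g)-\epsilon .$$

**Remark 2.1.** Here the benchmark for $g$ has to be error-free only on $g$. This is the guarantee that both constructions in [3] establish, although their Definition 4.1 can also be read as requiring benchmarks that are error-free everywhere. Remark 3.1 settles that easier version. The predictions in [3] lie in $[0,1]$, and rounding them at most doubles the error.

### 2.2 Black-box reductions

A *reduction* is a randomized algorithm that knows $\mathcal G,\mu,\epsilon,n,a$ and $\mathcal X$. It receives $N$ examples from $\mathcal D$ and makes at most $q$ adaptive calls, where $N$ and $q$ do not depend on $U$. In a call, it submits any labeled sample to the learner and receives the full truth table of the answer.

The class $\mathcal C$ consists of concepts named by strings in $\{0,1\}^n$, their complements, and the constants. A call may also be spent on reading the concept with a given name.

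The reduction must output a $(\mathcal C,\mathcal G,\epsilon)$-multigroup selective classifier with probability at least $2/3$. It must do so for every $U$, every such $\mathcal C$, every $(n,a)$-learner, and every $\mathcal D$ with marginal $\mu$. We write $\mathrm{cost}_{n,a}(\epsilon)$ for the least achievable value of $\max\{N,q,1\}$.

## 3 Building Fair Classifiers from Reliable Learners

A single example from outside $g$ can disqualify the benchmark for $g$. A useful call should therefore be confined to $g$, and it should also reach the part of $g$ that is still uncovered.

**Definition 3.1** (Isolation number). An *$\epsilon$-patch* is a pair $(g,A)$ with $A\subseteq g\in\mathcal G$ and $\mu(A)\ge\epsilon$. The *isolation number* $I_{n,s}(\epsilon)$ is the least $I\ge1$ for which there is a random set $R\subseteq Z$ such that, for each $\epsilon$-patch $(g,A)$, with probability at least $1/I$,
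$$\mu(R\cap A)\ge\frac1I\qquad\text{and}\qquad\mu_R(Z\setminus g)\le\Big(\frac{\mu_R(A)}{n}\Big)^s.\tag{1}$$

Taking $R$ to be a uniformly random group gives $I_{n,s}(\epsilon)\le\max\{|\mathcal G|,1/\epsilon\}$. This choice corresponds to the construction in [3].

**Theorem 3.1** (The cost of fair abstention). *Fix $\mathcal G$ and $\mu$.*

*(a) Let $I\ge I_{64n/\epsilon^2,\,a+1}(\epsilon/2)$. There is a reduction with $\mathrm{poly}(I/\epsilon)$ calls and $(nI/\epsilon)^{O(a)}$ examples. It uses $\mathcal G$ and $\mu$ only through a sampler for $R$.*

*(b) For every integer $s\ge1$ there is $n_0$ such that, if $a\ge12s+30$ and $n\ge\max\{n_0,\log_2(200|Z||\mathcal G|/\epsilon)\}$, then*
$$\mathrm{cost}_{n,a}(\epsilon)\ \ge\ \tfrac18\sqrt{I_{n,s}(10\epsilon)} .$$

The isolation number is nondecreasing in $n$. Hence, for a sequence of collections and marginals with $\log(|Z||\mathcal G|)\le\mathrm{poly}(d)$, the cost is $\mathrm{poly}(d,n,1/\epsilon)$ for each fixed $a$ if and only if the isolation number is $\mathrm{poly}(d,n,1/\epsilon)$ for each fixed $s$.

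Part (b), and all our other lower bounds, rest on the following lemma.

**Lemma 3.2** (Reductions yield rectangles). *For every integer $s\ge1$ there is $n_0$ such that the following holds for $n\ge n_0$ and $a\ge12s+18$. Suppose that a reduction uses $N\le2^{n/2}$ examples and $q\le2^{n/2}$ calls. Let $\nu$ be a distribution on $10\epsilon$-patches whose support has size at most $2^n$. Then there are a set $\Gamma$ of patches and a set $R\subseteq Z$ with*
$$\nu(\Gamma)\ge\frac1{8q},\qquad\mu(R)\ge\frac1N,$$
*such that, for independent $(g,A)\sim\nu_\Gamma$ and $z\sim\mu_R$,*
$$p:=\Pr[z\in A]\ge\frac1N\qquad\text{and}\qquad\Pr[z\notin g]\le(p/n)^s .$$

*Proof sketch.* We hide a random concept that agrees with the labels on a secret patch and is independent of them outside the secret group. Our learner reveals this concept only when many submitted points are consistent with it. Otherwise it meets its guarantee by memorizing a few exceptions. The reduction must therefore select many examples inside the secret group, without any information about that group. A sampling argument turns this selection into a rectangle in the population. □

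**Remark 3.1.** The proof of part (a) gives more than Definition 2.2 requires. It shows that $\mathcal D(g\cap\mathrm{cov}(c_?)\setminus\mathrm{cov}(h))\le\epsilon$ for every $g\in\mathcal G$ and every benchmark $c_?$ for $\mathcal D_g$. Apply this with $\mathcal G=\{Z\}$ and $R=Z$. At polynomial cost, the output then competes with all *globally* error-free benchmarks on every subset of the domain at once.

## 4 Abstaining Fairly on Natural Groups

Throughout this section, $a_0$ is a sufficiently large absolute constant and $d$ is sufficiently large.

### 4.1 Majority groups

Let $Z=\{\pm1\}^d$. The *majority groups* are $g_v=\{z:\langle v,z\rangle\ge0\}$ for $v\in\{\pm1\}^d$.

**Theorem 4.1** (Exponential cost). *For majority groups, uniform $\mu$, $n\ge d$, $a\ge a_0$ and $\epsilon\le1/40$, we have $\mathrm{cost}_{n,a}(\epsilon)\ge2^{\Omega(d)}$.*

The hard patches lie along the boundaries of the groups. We show that a large rectangle which reaches these boundaries must also cross them, with a polynomially related probability.

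**Theorem 4.2** (Lower tails on large rectangles). *There is an absolute constant $\delta\in(0,1/4)$ such that the following holds with $K=8192$. Let $\Gamma,R\subseteq\{\pm1\}^d$ have density at least $e^{-\delta d}$, and let $v\in\Gamma$ and $z\in R$ be independent and uniform. Then*
$$\Pr\big[\langle v,z\rangle\le\sqrt d\,\big]\ \le\ 3\Pr\big[\langle v,z\rangle<0\big]^{1/K}+e^{-2\delta d}.$$

*Proof sketch.* Up to a negligible remainder, the uniform distribution on $\Gamma$ is a mixture of subgaussian distributions of high entropy. For each component and almost every $z$, high entropy forces a Gaussian lower bound on the tail of $\langle v,z\rangle$. Subgaussianity gives an upper bound of the same form. Moving the threshold by $\sqrt d$ therefore changes the tail probability by at most a fixed power and a constant factor. □

An agnostic learner can combine signed reweightings of the data, so it never has to isolate a group.

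**Proposition 4.3.** *Fix $\epsilon$, and consider majority groups with uniform $\mu$. Given an agnostic learner for $\mathcal C$ that runs in time $\mathrm{poly}(n/\eta)$ at accuracy $\eta$, one can build a $(\mathcal C,\mathcal G,\epsilon)$-multigroup selective classifier in time $\mathrm{poly}(n,d)$.*

### 4.2 Intersectional groups

**Theorem 4.4** (Intersection-closed collections). *Suppose that $\mathcal G$ is closed under intersection, and fix $a$. There is a reduction, which does not need to know $\mu$, of cost*
$$\mathrm{poly}(n/\epsilon)\cdot\exp\Big(O\big(\sqrt{\log|\mathcal G|\,\log(1/\epsilon)}\big)\Big).$$
*For conjunctions on $d\le n$ attributes and a polynomial-time learner, the running time obeys the same bound.*

For example, the learner of [12] now gives fair abstention for parities on $\{0,1\}^d$, with respect to all conjunctions, in time $2^{O(\sqrt d)}$ for constant $\epsilon$.

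For the lower bounds, let $Z=\{0,1\}^d$, and let $\mathcal G_k$ consist of the $\binom dk$ groups $g_S=\{z:z_i=0\text{ for all }i\in S\}$ with $|S|=k$.

**Theorem 4.5** (Conjunctions). *Let $n\ge d$ and $a\ge a_0$.*

*(a) For $2\le k\le d$ there is a product marginal under which every reduction for $\mathcal G_k$ with $\epsilon\le1/40$, $2\le N\le2^{d/2}$ and $q\le2^{d/2}$ satisfies*
$$q\ \ge\ \frac{|\mathcal G_k|}{16\,(22\log N)^k}.$$

*(b) For the class of all conjunctions and $2^{-d}\le\epsilon\le1/40$, there is a product marginal under which*
$$\mathrm{cost}_{n,a}(\epsilon)\ge\exp\big(\Omega(\sqrt{d\log(1/\epsilon)})\big).$$

Thus one call per group is optimal up to polylogarithmic factors when the width is fixed and $N$ is polynomial. Moreover, the exponent in Theorem 4.4 has the right dependence on both $|\mathcal G|$ and $\epsilon$.

## 5 Conclusion and Future Work

Two restrictions in our lower bounds suggest further questions.

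**Learners with small sample complexity.** Our constant $a_0$ is large. We do not rule out better reductions for majority groups that assume a nearly sample-optimal learner.

**Specific concept classes.** Our hard learner is improper and is designed to reveal as little as possible. An algorithm that exploits the structure of $\mathcal C$ may do better. Parities with majority groups are a natural test case.

## A Deferred Proofs from Section 3

### A.1 The reduction

*Proof of Theorem 3.1(a).* Put $n'=64n/\epsilon^2$ and $\tau=\epsilon^2/(5I^2)$. Start with $h\equiv\,?$, and let $W$ always denote the set on which $h$ abstains. Repeat the following round.

1. Draw $R$, and draw $\eta$ uniformly from the powers of two in $[\epsilon^2/(64I),1/2]$. Set $V=R\cap W$ and $m=\lceil(n/\eta)^a\rceil$.
2. Collect $m$ examples from $\mathcal D_V$ by rejection, abandoning the round after $20mI/\epsilon$ draws. Run the learner on them to obtain $h'$, and let $P=V\cap\mathrm{cov}(h')$.
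3. Using fresh examples, estimate $\mathcal D(P)$ by $\hat P$ and $\Pr[x\in P,\ h'(x)\ne y]$ by $\hat e$, each to within $\epsilon\tau/10$. If $\hat P\ge\tau/2$ and $\hat e\le\epsilon\hat P/2$, accept and set $h=h'$ on $P$.

Suppose that all estimates are accurate. An accepted set has mass at least $0.8\hat P\ge0.4\tau$, and it contributes error at most $0.7\epsilon\hat P\le\epsilon\mathcal D(P)$. The accepted sets are disjoint. Hence there are at most $3/\tau$ of them, and $\mathrm{err}_{\mathcal D}(h)\le\epsilon$ at all times.

Call a round *good* if $\mathcal D(P)\ge\tau$ and the error of $h'$ on $P$ is at most $\epsilon\mathcal D(P)/7$. Every good round is accepted.

Call $h$ *deficient* if there are a group $g$ and a benchmark $c_?$ for $\mathcal D_g$ such that $B=g\cap\mathrm{cov}(c_?)\cap W$ has mass greater than $\epsilon$. We bound from below the probability that a round is good when $h$ is deficient.

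The set $A=\{z\in g:\mathcal D(B\mid z)\ge\epsilon/2\}$ has mass at least $\epsilon/2$. So, with probability at least $1/I$, the set $R$ satisfies (1) with parameters $n'$ and $a+1$. Put $p=\mu_R(A)\ge1/I$ and $\beta=\epsilon p/2$. Since $\mathcal D(B\cap R)\ge\beta\mu(R)$, we have
$$\mathcal D(V)\ge\frac{\epsilon}{2I},\qquad\mathcal D_V(B)\ge\beta,\qquad\mathcal D_V(Z\setminus g)\le\frac{(p/n')^{a+1}}{\beta}\le\frac{(p/n')^a}{32}.$$

One of the possible values of $\eta$ lies in $(\epsilon\beta/32,\epsilon\beta/16]$. For this value, $m\le2(n'/p)^a$, and so $\mathcal D_V(Z\setminus g)\le1/(16m)\le\eta$. A sample of size $m$ from $\mathcal D_V$ is therefore within total variation distance $1/16$ of one from $\mathcal D_{V\cap g}$. For the latter distribution, $c_?$ is a benchmark with coverage at least $\beta$.

Rejection sampling fails with probability at most $1/10$. Thus, with probability at least $2/3-1/16-1/10>1/2$, we obtain $h'$ whose coverage under $\mathcal D_V$ is at least $\beta-2\eta\ge7\beta/8$ and whose error is at most $2\eta\le\epsilon\beta/8$. Then $\mathcal D(P)\ge\frac78(\epsilon/2I)^2\ge\tau$, and the round is good.

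As long as $h$ is deficient, each round is therefore good with probability at least $\kappa=1/(2I\log_2(64I/\epsilon^2))$. Run $O(1/(\tau\kappa))$ rounds, with enough examples in Step 3 that all estimates are accurate with probability $0.9$. By Markov's inequality, the final $h$ has error at most $\epsilon$ and is not deficient with probability at least $2/3$. The bounds on calls and examples follow. □

### A.2 Reductions yield rectangles

*Proof of Lemma 3.2.* Put $b=2s+3$, so that $a\ge6b$. Throughout, $n$ is large in terms of $s$.

**1. The instance.** Independently draw a patch $(g,A)\sim\nu$, a uniform name in $\{0,1\}^n$, and uniform functions $Y,Y':\mathcal X\to\{0,1\}$. Under $\mathcal D$, we have $z\sim\mu$, $u$ is uniform on a large set $U$, and $y=Y(x)$.

Let $f$ equal $Y$ on $A$ and $Y'$ elsewhere, and set
$$E^*=A\cup(Z\setminus g),\qquad c=f\cdot\mathbb 1_{E^*}.$$
The secret name denotes $c$, and all other names denote $\mathbf 0$. Thus $\mathcal C=\{\mathbf 0,\mathbf 1,c,1-c\}$.

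**2. The learner.** Let $\mathcal E$ consist of $Z$ and the sets $A'\cup(Z\setminus g')$ for $(g',A')$ in the support of $\nu$. For $T\subseteq\mathcal X$, call $E\in\mathcal E$ *thin* if $|T\cap E|\le n|T|^{1-1/b}$. Say that $T$ *opens* the instance if $E^*$ is not thin and $f$ is constant on $T\cap E^*$.

Given a sample, the learner does the following for each $j\in\{0,1\}$. Let $T$ be the set of distinct points that appear with label $1-j$. The *candidates* are:

- the empty set;
- $E\setminus T$ for each thin $E\in\mathcal E$;
- if $T$ opens the instance, whichever of $\{c=1\}$ and $\{c=0\}$ are disjoint from $T$.

Let $P_j$ be the candidate containing the most examples, with ties broken by a fixed order on subsets of $\mathcal X$. The learner predicts $j$ on $P_j\setminus P_{1-j}$ and abstains elsewhere.

We check that this is an $(n,a)$-learner. First, if $c'\in\mathcal C$ vanishes on $T$, then some candidate contains $\{c'=1\}$.

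- For $c'=\mathbf 0$ this is trivial. For $c'=\mathbf 1$, the set $T$ is empty, so $Z$ is thin.
- For $c'=c$, the function $f$ vanishes on $T\cap E^*$. Either $E^*$ is thin and $E^*\setminus T$ works, or $T$ opens the instance.
- For $c'=1-c$, we have $T\subseteq E^*$ and $f=1$ on $T$. Either $E^*$ is thin, in which case so is $Z$ and $\mathcal X\setminus T$ works, or $T$ opens the instance.

Next we use sample compression [16]. Consider $m\ge(n/\eta)^a$ examples from any distribution $\mathcal D'$. Each candidate is obtained from one of at most $2^n+4$ fixed sets by deleting at most $k=nm^{1-1/b}$ sample points. Apply Hoeffding's inequality to the remaining examples, and take a union bound over the fixed set and the positions of the deleted points. With probability at least $1-2^{-n}$, every event $\{x\in P,\,y=j\}$ with $P$ a candidate has empirical frequency within $\Delta/2$ of its probability, where
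$$\Delta^2=O\Big(\frac{k\log m}{m}\Big)=O\big(bn\,m^{-1/(2b)}\big)=O(b\eta^3/n^2).$$
In particular, $\Delta\le\eta/8$.

No example with label $1-j$ lies in $P_j$. So the error is at most $2\Delta$, and also $\mathcal D'(P_0\cap P_1)\le2\Delta$. For an optimal benchmark, $c_+$ and $1-c_-$ almost surely vanish on the respective sets $T$. Hence
$$\mathcal D'(P_1)\ge\mathcal D'(c_+=1)-2\Delta,\qquad\mathcal D'(P_0)\ge\mathcal D'(c_-=0)-2\Delta.$$
The coverage is at least $\mathrm{opt}(\mathcal D')-8\Delta$, as required.

**3. Some call must open the instance.** Consider a *dummy run*, in which the learner omits the third kind of candidate and every name denotes $\mathbf 0$. Its calls and its output $h$ are determined by the *view*, which consists of the examples and the reduction's coins. The view is independent of the patch, the secret name and $Y'$. Given the view, the values of $Y$ at unseen points are still uniform.

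Every point has mass at most $1/|U|$. By Chebyshev's inequality, for large enough $U$, with probability at least $0.98$ both
$$\mathrm{err}_{\mathcal D}(h)\ge\tfrac12\mathcal D(\mathrm{cov}(h))-\tfrac\epsilon2\qquad\text{and}\qquad\mathcal D(A\cap\{Y=1\})\ge4.5\epsilon.$$
The pair $(c,\mathbf 1)$ is a benchmark for $\mathcal D_g$, and it covers $A\cap\{Y=1\}$. A valid output would thus have coverage at least $3.5\epsilon$, and hence error greater than $\epsilon$. So the dummy run succeeds with probability at most $0.02$.

The real run agrees with the dummy run until it reads the secret name or submits a set that opens the instance. One of these events therefore occurs in the dummy run with probability at least $0.64$.

The dummy run produces at most $2q$ sets $T$. For each, let $T'$ be the set of its points that occur among the $N$ examples. Given the view and the patch, the values of $f$ on $(T\cap E^*)\setminus(T'\cap A)$ are independent and uniform. If there are more than $n$ such points, then $T$ opens the instance with probability at most $2^{-n}$. These events and the guessing of the name have total probability at most $3q2^{-n}\le0.01$.

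In any other opening, $|T\cap E^*|>n|T|^{1-1/b}$ forces $|T|>n^b$, and so $|T\cap E^*|>2n$. Therefore $T'\ne\emptyset$ and
$$|T'\setminus g|\le n,\qquad|T'\cap A|\ge\tfrac n2|T'|^{1-1/b}.\tag{2}$$

For nonempty $T'$, let $\Gamma(T')$ be the set of patches satisfying (2). Since the patch is independent of the view,
$$\mathbb E\Big[\min\Big\{1,\sum_{T'}\nu(\Gamma(T'))\Big\}\Big]\ge0.63.$$
Consequently, with probability at least $0.13$, some nonempty set $T'$ of example points has $\nu(\Gamma(T'))\ge1/(4q)$.

**4. From the sample to the population.** We describe a rectangle by a short subsample, as in sampling arguments for dense cuts [8]. For each integer $t$ with $(n/2)^b\le t\le N$, define
$$\rho=\tfrac n2t^{-1/b}\le1,\qquad L=(4n/\rho)^s,\qquad r=\lceil256nL^2/\rho^2\rceil .$$
Since $t=(n/2\rho)^{2s+3}$ and $n$ is large,
$$t\ge8Ln/\rho\qquad\text{and}\qquad\rho t/4\ge r+rn.\tag{3}$$

Give a patch $(g,A)$ and a point $z$ the *score* $\mathbb 1[z\in A]-L\cdot\mathbb 1[z\notin g]$. For $F\in Z^r$, let $\Gamma_F$ be the set of patches whose average score on $F$ is at least $3\rho/4$. Let $R_F$ be the set of points whose average score under $\nu_{\Gamma_F}$ is at least $\rho/4$, with $R_F=\emptyset$ if $\nu(\Gamma_F)=0$. Both sets depend only on $t$ and $F$.

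Fix $t$ and an $r$-tuple of example positions, and let $F$ list their attributes. If $\mu(R_F)<1/N$, then the probability that at least $rn$ other examples lie in $R_F$ is at most $\binom N{rn}N^{-rn}\le2^{-rn}$. There are at most $2^{n/2}$ choices of $t$, and at most $2^{rn/2}$ tuples for each. So, with probability at least $0.99$, every such $R_F$ that contains at least $r+rn$ examples has mass at least $1/N$.

Fix a view that has this property and also has a set $T'$ as in Step 3. Take $t=|T'|$, which lies in the required range by (2). By (2) and (3), every patch in $\Gamma(T')$ has average score at least $7\rho/8$ on $T'$.

Draw $F$ by sampling $r$ times independently from $T'$. Call a patch *bad* if its averages on $F$ and on $T'$ differ by more than $\rho/8$. By Hoeffding's inequality, each patch is bad with probability at most $2e^{-r\rho^2/(128L^2)}\le2e^{-2n}$. Both $L/\rho$ and $q$ are at most $2^{n/2}$, so we can fix $F$ with
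$$\nu(\text{bad})\le2e^{-2n}\le\frac{\rho}{32L}\,\nu(\Gamma(T')).$$

It follows that $\nu(\Gamma_F)\ge\nu(\Gamma(T'))/2\ge1/(8q)$, and that bad patches form at most a $\rho/(16L)$ fraction of $\Gamma_F$. All other patches in $\Gamma_F$ have average score at least $5\rho/8$ on $T'$. The average score on $\Gamma_F\times T'$ is therefore at least $\rho/2$. Scores are at most $1$, so at least $\rho t/4$ points of $T'$ lie in $R_F$. By (3), $\mu(R_F)\ge1/N$.

Take $\Gamma=\Gamma_F$ and $R=R_F$. The definition of $R_F$ gives $p-L\Pr[z\notin g]\ge\rho/4$. Hence $p\ge\rho/4\ge1/t\ge1/N$, and $\Pr[z\notin g]\le1/L\le(p/n)^s$. □

### A.3 The general lower bound

*Proof of Theorem 3.1(b).* Let $M=\mathrm{cost}_{n,a}(\epsilon)$. If $M^2>|\mathcal G|/\epsilon$, the claim follows from the trivial bound on the isolation number. So assume $M^2\le|\mathcal G|/\epsilon$, which gives $200M^2|Z|\le2^n$. Say that $R$ *isolates* a patch if (1) holds with $I=64M^2$.

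Let $\nu$ be a distribution on $10\epsilon$-patches with support of size at most $2^n$, and apply Lemma 3.2 with $s+1$. At least a $p/2$ fraction of $\Gamma$ has $\mu_R(A)\ge p/2$. At most a $p/4$ fraction has $\mu_R(Z\setminus g)>(4/p)(p/n)^{s+1}$. For large $n$, this last threshold is at most $(p/2n)^s$. Also $\mu(R)\,p/2\ge1/(2M^2)$. So $R$ isolates a set of patches of $\nu$-mass at least $p/(32q)\ge1/(32M^2)$.

Now let $\nu$ have arbitrary support. Suppose that every $R$ isolates $\nu$-mass less than $1/(64M^2)$, and sample $200M^2|Z|$ patches from $\nu$. By a Chernoff bound, a given $R$ isolates at least a $1/(32M^2)$ fraction of them with probability at most $e^{-|Z|}$. There are $2^{|Z|}$ sets $R$, so for some sample no $R$ does. This contradicts the previous paragraph.

Thus every $\nu$ admits a set $R$ that isolates mass at least $1/(64M^2)$. The minimax theorem gives a random $R$ that isolates each patch with at least this probability. Hence $I_{n,s}(10\epsilon)\le64M^2$. □

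## B Deferred Proofs from Section 4

### B.1 Lower tails on large rectangles

Call a distribution $\pi$ on $\{\pm1\}^d$ *regular* if $\pi(v)\le e^{d/4}2^{-d}$ for all $v$, and there is $\bar v\in\mathbb R^d$ such that
$$\Psi(u):=\log\mathbb E_{v\sim\pi}\,e^{\langle u,v-\bar v\rangle}\le\|u\|^2\qquad\text{for all }u\in\mathbb R^d.$$

**Lemma B.1.** *The uniform distribution on a set $\Gamma$ of density $\gamma$ is a mixture of regular distributions and a remainder of weight at most $e^{-d/50}/\gamma$.*

*Proof.* Let $w:\{\pm1\}^d\to[0,1]$ satisfy $\mathbb Ew\ge e^{-d/50}$, where expectations are uniform. Put
$$\Lambda(\theta)=\log\mathbb E\big[w(v)e^{\langle\theta,v\rangle}\big]\le\|\theta\|^2/2.$$
Then $\Lambda(\theta)-\|\theta\|^2$ attains its maximum at some $\theta$. Comparing with the origin gives
$$-\|\theta\|^2/2\ \ge\ \Lambda(\theta)-\|\theta\|^2\ \ge\ -d/50.$$
So $\|\theta\|\le\sqrt d/5$ and $\Lambda(\theta)\ge-d/50$.

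The distribution $\pi(v)=2^{-d}w(v)e^{\langle\theta,v\rangle-\Lambda(\theta)}$ therefore satisfies $\pi(v)\le e^{d/4}2^{-d}$. By maximality,
$$\log\mathbb E_\pi e^{\langle u,v\rangle}=\Lambda(\theta+u)-\Lambda(\theta)\le2\langle\theta,u\rangle+\|u\|^2.$$
Thus $\pi$ is regular with $\bar v=2\theta$, and it has the same support as $w$.

Start with $w=\mathbb 1_\Gamma$. Subtract the largest multiple of $\pi$ that keeps $w$ nonnegative, and repeat. The support shrinks at every step, so we reach $\mathbb Ew<e^{-d/50}$ after finitely many steps. □

We use Talagrand's concentration inequality [21] in the following form. If $\Phi$ is convex and $\ell$-Lipschitz on $[-1,1]^d$ and $z$ is uniform on $\{\pm1\}^d$, then $\Pr[|\Phi(z)-\mathbb E\Phi|\ge t]\le Ce^{-ct^2/\ell^2}$ for absolute constants $C,c>0$.

**Lemma B.2.** *Let $\pi$ be regular. All but an $e^{-\Omega(d)}$ fraction of $z\in\{\pm1\}^d$ satisfy $\Psi(-\lambda z/\sqrt d)\ge\lambda^2/16$ for every integer $1\le\lambda\le\sqrt d$. The implied constant is absolute.*

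*Proof.* By symmetry we may replace $-z$ by $z$. Fix $\lambda$ and put $\zeta=\lambda/(2\sqrt d)\le1/2$. We first bound the mean of $\Psi(2\zeta z)$ by a coupling.

Draw $v\sim\pi$, and let $\Delta_i=v_i-\mathbb E[v_i\mid v_{<i}]$ and $V=\sum_i\mathbb E\Delta_i^2$. Given $v$, draw independent signs $z_i$ with means $\zeta\Delta_i$. Then $\mathbb E[z_i\mid v_{<i},z_{<i}]=0$, so $z$ is uniform. Moreover, $\mathbb E\langle z,v-\bar v\rangle=\zeta V$.

A sign with mean $x$ has relative entropy between $x^2/2$ and $x^2$ with respect to a uniform sign. The mutual information of $v$ and $z$ is therefore at most $\zeta^2V$. By the chain rule,
$$(d-V)/2\le\mathrm{KL}(\pi\,\|\,\text{uniform})\le d/4,$$
so $V\ge d/2$.

For any distribution $Q$, the Gibbs variational inequality gives $\Psi(u)\ge\mathbb E_Q\langle u,v-\bar v\rangle-\mathrm{KL}(Q\|\pi)$. Take $u=2\zeta z$, let $Q$ be the law of $v$ given $z$, and average over $z$. We obtain
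$$\mathbb E_z\Psi(2\zeta z)\ge2\zeta^2V-\zeta^2V\ge\lambda^2/8.$$

The function $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi(u)\le\|u\|^2$. Hence $\nabla\Psi(0)=0$ and $\Psi\ge0$. A step of length $\|u\|$ from $u$ along the gradient shows that $\|u\|\,\|\nabla\Psi(u)\|\le4\|u\|^2$. So $z\mapsto\Psi(\lambda z/\sqrt d)$ is convex and $(4\lambda^2/\sqrt d)$-Lipschitz on $[-1,1]^d$. Apply Talagrand's inequality with $t=\lambda^2/16$, and take a union bound over $\lambda$. □

*Proof of Theorem 4.2.* Fix a regular $\pi$ and a point $z$ satisfying Lemma B.2. For $v\sim\pi$, write
$$\frac{\langle v,z\rangle}{\sqrt d}=M-\xi,\qquad M=\frac{\langle\bar v,z\rangle}{\sqrt d},\qquad\tau=\max\{M-1,0\}.$$
Let $P_1=\Pr_\pi[\xi\ge M-1]$ and $P_0=\Pr_\pi[\xi>M]$. These are the probabilities of the two events in the theorem.

Since $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2}$ for all $\lambda$, Markov's inequality gives $P_1\le e^{-\tau^2/4}$. If $\tau>\sqrt d/20$, this is at most $e^{-d/1600}$.

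Otherwise, take $\lambda=\lceil16\tau+32\rceil\le\sqrt d$, so that $\mathbb Ee^{\lambda\xi}\ge e^{\lambda^2/16}$. By the Paley–Zygmund inequality,
$$\Pr\big[e^{\lambda\xi}\ge\tfrac12e^{\lambda^2/16}\big]\ \ge\ \frac{(\mathbb Ee^{\lambda\xi})^2}{4\,\mathbb Ee^{2\lambda\xi}}\ \ge\ \tfrac14e^{-4\lambda^2}.$$
On this event, $\xi>\lambda/16-1\ge\tau+1\ge M$. Since $4\lambda^2\le2048\tau^2+8712$, we get $3P_0^{1/K}\ge e^{-\tau^2/4}$. In both cases,
$$P_1\le3P_0^{1/K}+e^{-d/1600}.$$

Average this inequality over $z\in R$ and over the components from Lemma B.1, using the concavity of $x^{1/K}$. The exceptional points $z$ contribute at most $e^{\delta d-\Omega(d)}$, and the remainder contributes at most $e^{\delta d-d/50}$. For small enough $\delta$ and large $d$, the three error terms sum to at most $e^{-2\delta d}$. □

### B.2 Majority groups

*Proof of Theorem 4.1.* Take $a_0=12K+18$. Let $A_v=\{z:0\le\langle v,z\rangle\le\sqrt d\}$. By the central limit theorem, $\mu(A_v)\ge1/4\ge10\epsilon$. Let $\nu$ be the law of $(g_v,A_v)$ for uniform $v$.

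Suppose that a reduction has $N,q\le e^{\delta d}/8\le2^{n/2}$. Lemma 3.2 with $s=K$ gives sets of vectors $v$ and points $z$, each of density at least $e^{-\delta d}$. On their product,
$$p=\Pr[z\in A_v]\ge e^{-\delta d}\qquad\text{and}\qquad\Pr[\langle v,z\rangle<0]\le(p/n)^K.$$
Theorem 4.2 then gives $p\le3p/n+e^{-2\delta d}$, which is impossible for large $d$. □

*Proof of Proposition 4.3.* A weak agnostic learner for $\mathcal C\cdot\mathcal G$, with constant threshold $\alpha$ and inverse-polynomial advantage, yields an $O(\alpha)$-calibrated and $O(\alpha)$-multiaccurate predictor in polynomial time [9]. When $\alpha$ is a small multiple of $\epsilon^2$, Theorem 4.1 of [3] turns this predictor into the required classifier. We build the weak learner by low-degree approximation, as in [14].

Every halfspace has Fourier weight $O(k^{-1/2})$ above degree $k$ [17, Chapter 5]. For $k=O(\alpha^{-4})$, each group is therefore within $L_1$ distance $\alpha/2$ of its degree-$k$ truncation. This truncation has at most $(d+1)^k$ coefficients, each of absolute value at most $1$.

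Let $h:\mathcal X\to[0,1]$ be the current predictor, and suppose that $|\mathbb E[cg\,(y-h)]|\ge\alpha$. Then some character $\chi_S(z)$ with $|S|\le k$ satisfies
$$|\mathbb E[c\,\chi_S\,(y-h)]|\ge\gamma:=\frac{\alpha}{2(d+1)^k}.$$
One of $\pm1$ and $\pm(2c-1)$ thus has correlation at least $\gamma$ with $\chi_S\,(y-h)$.

For each $S$ of size at most $k$, relabel the examples by random signs with mean $\chi_S\,(y-h)$, and run the agnostic learner at accuracy $\gamma/4$. For the right $S$, its output $\phi$, written with values in $[-1,1]$, satisfies $\mathbb E[\phi\chi_S\,(y-h)]\ge\gamma/2$. Validation on fresh examples then finds a weak hypothesis of the form $\phi\chi_S$. □

### B.3 Intersectional groups

*Proof of Theorem 4.4.* Draw $z_1,\dots,z_t\sim\mu$. Let $R$ be the intersection of all groups containing these points, or $Z$ if there is no such group.

Fix an $\epsilon$-patch $(g,A)$. With probability at least $\epsilon^t$, all $t$ points lie in $A$. Condition on this event. Then $R\in\mathcal G$ and $R\subseteq g$, so the second condition in (1) holds for all $n$ and $s$.

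The points are now independent draws from $\mu_A$, and each lies in $R$. Writing MI for mutual information,
$$\log|\mathcal G|\ \ge\ \mathrm{MI}(R;z_1,\dots,z_t)\ \ge\ \sum_{i=1}^t\mathrm{MI}(R;z_i)\ \ge\ t\,\mathbb E\log\frac1{\mu_A(R)}.$$
The last step holds because a distribution supported on $R$ has relative entropy at least $\log(1/\mu_A(R))$ with respect to $\mu_A$. By Markov's inequality, $\mu(R\cap A)\ge\epsilon|\mathcal G|^{-2/t}$ with conditional probability at least $1/2$.

Taking $t=\max\{1,\lceil\sqrt{\log|\mathcal G|/\log(1/\epsilon)}\rceil\}$ gives
$$I_{n,s}(\epsilon)\le\frac2\epsilon\exp\Big(2\sqrt{\log|\mathcal G|\,\log(1/\epsilon)}\Big).$$
Now apply Theorem 3.1(a), using this bound at $\epsilon/2$. The sampler needs only unlabeled examples. For conjunctions, $R$ is the smallest subcube containing them, which can be computed in time $O(td)$. □

*Proof of Theorem 4.5.* Let $k\le d$ and $1\le\ell\le\min\{k,\log(1/(10\epsilon))\}$. Let the attributes be independent Bernoulli variables with mean $\theta=\ell/(2k)\le1/2$. Each $g_S\in\mathcal G_k$ has mass $(1-\theta)^k\ge e^{-\ell}\ge10\epsilon$.

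Suppose that $N,q\le2^{d/2}$. Apply Lemma 3.2 with $s=2$ to the uniform distribution on the patches $(g_S,g_S)$. By Markov's inequality, at least half of the patches in $\Gamma$ satisfy $\mu_R(Z\setminus g_S)\le2/n^2\le\theta/4$. For each of them, $S$ is contained in
$$J=\{i:\mu_R(z_i=1)\le\theta/4\}.$$

For $x\le\theta$, the relative entropy of $\mathrm{Bern}(x)$ with respect to $\mathrm{Bern}(\theta)$ is at least $(\theta-x)^2/(2\theta)$. Relative entropy with respect to a product measure is superadditive, so
$$\log N\ge\log\frac1{\mu(R)}=\mathrm{KL}(\mu_R\|\mu)\ge\frac{|J|\theta}{4}.$$
A uniform $k$-set lies in $J$ with probability at most $(|J|/d)^k$, and we have shown that this probability is at least $1/(16q)$. Therefore
$$q\ \ge\ \frac1{16}\Big(\frac{d\,\ell}{8k\log N}\Big)^k.\tag{4}$$

Part (a) follows by taking $\ell=1$ and using $\binom dk\le(ed/k)^k$.

For part (b), take $\ell=\min\{\log(1/(10\epsilon)),d/100\}$, which is $\Theta(\log(1/\epsilon))$ in the stated range. Take $k=\lceil\sqrt{d\ell}/10\rceil$, so that $\ell\le k\le\sqrt{d\ell}/5\le d/50$. A reduction for all conjunctions is also one for $\mathcal G_k$. If $N,q\le e^k$, then (4) gives $q\ge(25/8)^k/16\ge e^k/16$. In all cases, the cost is at least $e^k/16=\exp(\Omega(\sqrt{d\log(1/\epsilon)}))$. □
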